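\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Robust recovery by regularized nuclear norm minimization:\\ a short proof via one Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subparagraph{Abstract.}
Wang, Zhang and Wang proved explicit error bounds for regularized nuclear norm minimization (RNNM), valid for every matrix and every regularization parameter, when the restricted isometry constant satisfies $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$. We give a short, self-contained proof with the same hypothesis and with constants that are no larger. Earlier proofs reach this threshold by writing the tail of the error as a convex combination of sparse pieces and averaging a tuned combination of squared norms. We need neither step: restricted isometry is used once, to bound one column of one Gram matrix. We also show that the companion result of Wang, Zhang and Wang for $0<t\le1$, constants included, is a corollary of the case $t=4/3$, under the necessary assumption $tk>1$.

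\section{Introduction}

Low-rank matrix recovery asks for an estimate of a matrix $X\in\mathbb{R}^{n_1\times n_2}$, of exactly or approximately low rank, from data
\[
\bm b=\A(X)+\bm n,\qquad \|\bm n\|_2\le\epsilon,
\]
where the linear map $\A:\mathbb{R}^{n_1\times n_2}\to\mathbb{R}^m$ is known and the noise $\bm n$ is not. The classical estimator \cite{RFP} is the constrained program
\begin{equation}\label{NNM}
\min_Z\ \|Z\|_*\quad\text{subject to}\quad\|\bm b-\A(Z)\|_2\le\epsilon .
\end{equation}
Its guarantees are usually expressed through the restricted isometry property (RIP).

\begin{definition}[\cite{RFP,CP}]
For a positive integer $s$, the restricted isometry constant (RIC) $\delta_s$ of $\A$ is the least $\delta\ge0$ such that
\[
\bigl|\,\|\A(Z)\|_2^2-\|Z\|_F^2\,\bigr|\le\delta\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le s .
\]
For real $s>0$, $\delta_s$ means $\delta_{\lceil s\rceil}$.
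\end{definition}

The sharp RIC conditions for recovering matrices of rank $k$ by \eqref{NNM} are known. For $t\ge4/3$, Cai and Zhang \cite{CZ14} obtained
\begin{equation}\label{cond}
\delta_{tk}<\sqrt{\frac{t-1}{t}},
\end{equation}
and for $t<4/3$, Zhang and Li \cite{ZL} obtained $\delta_{tk}<t/(4-t)$.

In computations, \eqref{NNM} is often replaced by the RNNM model
\begin{equation}\label{RNNM}
\min_Z\ \|Z\|_*+\frac1{2\lambda}\|\bm b-\A(Z)\|_2^2,\qquad\lambda>0 .
\end{equation}
Cand\`es and Plan \cite{CP} analyzed this model under $\delta_{4k}<(3\sqrt2-1)/17$. The main theorem of Wang, Zhang and Wang \cite[Theorem 3.1]{WZW} gives error bounds for it under \eqref{cond}, for all $t>1$, all $X$ and all $\lambda>0$. Recently R.~Y.~Zhang \cite{RYZ} reached both sharp thresholds for \eqref{RNNM} and its rank-restricted version, with the statistically optimal error, for $X$ of rank at most $k$ and $\lambda$ at least a constant multiple of $\|\A^*(\bm n)\|$.

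The hard step in such results is to pass from the RIP to a robust null space property (RNSP). All the proofs known to us that do so under \eqref{cond}, including those in \cite{WZW,RYZ}, follow the scheme of \cite{CZ14}. They use the sparse representation of a polytope to decompose the tail of the error, apply the RIP to specially weighted combinations of the head with each piece, average, and solve the resulting quadratic inequality.

This paper makes two simplifications. First, we prove the RNSP by pairing the error with its own head. The resulting expression is linear in the tail, so only the largest coefficients matter, and these lie in a single column of a Gram matrix. The main theorem of \cite{WZW} then follows by completing a square. Second, we deduce the results of \cite{WZW} for $0<t\le1$, which have a separate and much longer proof there, from the case $t=4/3$. The contribution is the method; we claim no new recovery threshold.

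Section \ref{S2} fixes notation and proves two lemmas. Section \ref{S3} proves the main theorem. Section \ref{S4} treats $0<t\le1$, and Section \ref{S5} concludes.

\section{Notations and preliminaries}\label{S2}

\subsection{Notations}

Let $1\le k\le n_1\le n_2$. We write a singular value decomposition (SVD) as $H=\sum_{i=1}^{n_1}\sigma_iE_i$, where $\sigma_i=\sigma_i(H)$ is nonincreasing and the $E_i$ are rank-one matrices, orthonormal in the Frobenius inner product. For $i>n_1$ we set $\sigma_i=0$ and $E_i=0$. The head of order $j$ and the size of the corresponding tail are
\[
H_{[j]}=\sum_{i\le j}\sigma_iE_i,\qquad \tau_j(H)=\|H-H_{[j]}\|_*=\sum_{i>j}\sigma_i .
\]
The spectral norm is $\|\cdot\|$. We say that $\A$ has the RNSP with coefficients $\beta_1>0$ and $0\le\beta_2<1$ if
\begin{equation}\label{RNSP}
\|H_{[k]}\|_F\le\beta_1\|\A(H)\|_2+\beta_2\frac{\tau_k(H)}{\sqrt k}\qquad\text{for all }H .
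\end{equation}
In \cite{WZW} the head may consist of any $k$ terms of the SVD. This is equivalent, because the first $k$ terms maximize the left side and minimize the right side.

\subsection{Two key lemmas}

The first lemma is the only place where the proof of the main theorem uses the RIP.

\begin{lemma}\label{L1}
If $t>1$ and $\delta=\delta_{tk}<1$, then every matrix $H$ satisfies
\begin{equation}\label{key}
\|H_{[k]}\|_F\le\frac{\|\A(H)\|_2}{\sqrt{1-\delta}}+\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}\,\frac{\tau_k(H)}{\sqrt k}.
\end{equation}
\end{lemma}

The second coefficient is that of \cite[Lemma 2.2]{WZW}, and it is less than $1$ exactly when \eqref{cond} holds. The first is at most half of the one given there. For earlier versions for sparse vectors, see \cite{SHB,Fou,RV}.

The ingredients of the proof have precedents. Moving the large entries of the tail into the head is taken from \cite{CZ14}. Inequality \eqref{top} is the elementary dual counterpart of the polytope representation, and related bounds for a cross term appear in \cite{CZ13b,XX}. An estimate of the form \eqref{disc} is combined with a block decomposition in the proof of the condition $\delta_{2k}<4/\sqrt{41}$ of Andersson and Str\"omberg \cite{AS}; see \cite[Theorem 6.13]{FR}. Our observation is that this estimate gives the sharp threshold if it is applied just once, to the tail directions most correlated with the head.

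\begin{proof}[Proof of Lemma \ref{L1}]
Assume $H\ne0$, and put $s=\lceil tk\rceil$ and $\alpha=\tau_k(H)/(s-k)$. Let $r\ge k$ be the first index with $\sigma_{r+1}\le\alpha$. Since $\sigma_i>\alpha$ for $k<i\le r$, we have $\tau_r(H)\le(s-r)\alpha$, strictly if $r>k$. In particular $r<s$. Define
\[
U=\frac{H_{[r]}}{\|H_{[r]}\|_F},\qquad a=\|\A(U)\|_2^2,\qquad g_i=\langle\A(U),\A(E_i)\rangle\quad(i>r),
\]
so that
\begin{equation}\label{pair}
a\,\|H_{[r]}\|_F=\langle\A(U),\A(H)\rangle-\sum_{i>r}\sigma_ig_i .
\end{equation}

Let $T$ consist of $s-r$ indices $i>r$ with the largest $|g_i|$, and let $g=(\sum_{i\in T}g_i^2)^{1/2}$. The weights $\sigma_i$, $i>r$, lie in $[0,\alpha]$ and have sum at most $|T|\alpha$. Hence
\begin{equation}\label{top}
\sum_{i>r}\sigma_i|g_i|\le\alpha\sum_{i\in T}|g_i|\le\alpha\sqrt{s-k}\;g .
\end{equation}
(For the first inequality, sum $\sigma_i|g_i|\le\sigma_i\mu+\alpha\max\{|g_i|-\mu,0\}$ over $i>r$, with $\mu=\min_{i\in T}|g_i|$.)

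The matrix $U$ and the nonzero $E_i$, $i\in T$, are orthonormal, and everything in their span has rank at most $s$. By the RIP, the Gram matrix $G$ of their images under $\A$ satisfies $\|G-I\|\le\delta$. So the first column of $G-I$ has length at most $\delta$:
\begin{equation}\label{disc}
(a-1)^2+g^2\le\delta^2 .
\end{equation}
Thus $a\ge1-\delta$, and the line through $(0,0)$ and $(a,g)$ passes within distance $\delta$ of $(1,0)$. The latter says that $g/\sqrt{a^2+g^2}\le\delta$, that is, $g/a\le\delta/\sqrt{1-\delta^2}$. Dividing \eqref{pair} by $a$ and using \eqref{top}, we obtain
\[
\|H_{[r]}\|_F\le\frac{\|\A(H)\|_2}{\sqrt a}+\frac ga\,\frac{\tau_k(H)}{\sqrt{s-k}}
\le\frac{\|\A(H)\|_2}{\sqrt{1-\delta}}+\frac{\delta}{\sqrt{1-\delta^2}}\,\frac{\tau_k(H)}{\sqrt{s-k}} .
\]
Since $r\ge k$ and $s-k\ge(t-1)k$, this proves \eqref{key}.
\end{proof}

The second lemma is the usual comparison of objective values, and we prove it as in \cite[Lemma 2.3]{WZW}. It uses Mirsky's classical inequality \cite{Mir}: for real matrices $Y,Z$ of the same size,\footnote{For completeness, here is the standard proof. For symmetric $P,Q$, split $P-Q=W_+-W_-$ into positive and negative parts, and put $D=P+W_-=Q+W_+$. The ordered eigenvalues satisfy $\mu_i(D)\ge\max\{\mu_i(P),\mu_i(Q)\}$, so $\sum_i|\mu_i(P)-\mu_i(Q)|\le\operatorname{tr}(2D-P-Q)=\|P-Q\|_*$. Apply this to $\bigl(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\bigr)$, whose eigenvalues are the singular values, their negatives, and zeros.}
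\begin{equation}\label{mirsky}
\sum_i|\sigma_i(Y)-\sigma_i(Z)|\le\|Y-Z\|_* .
\end{equation}

\begin{lemma}\label{L2}
Let $\bm b=\A(X)+\bm n$ with $\|\bm n\|_2\le\epsilon$, let $X^\sharp$ minimize \eqref{RNNM}, and let $H=X^\sharp-X$. Then
\[
\|\A(H)\|_2^2-2\epsilon\|\A(H)\|_2\le2\lambda\Bigl(\sqrt k\,\|H_{[k]}\|_F-\tau_k(H)+2\tau_k(X)\Bigr).
\]
\end{lemma}

\begin{proof}
Comparing the objective at $X^\sharp$ and at $X$ gives
\[
\|\A(H)\|_2^2-2\langle\bm n,\A(H)\rangle\le2\lambda\bigl(\|X\|_*-\|X+H\|_*\bigr).
\]
Apply \eqref{mirsky} to $X$ and $-H$, and split the sum at $k$:
\[
\|X+H\|_*\ge\bigl(\|X_{[k]}\|_*-\|H_{[k]}\|_*\bigr)+\bigl(\tau_k(H)-\tau_k(X)\bigr).
\]
Finally use $\langle\bm n,\A(H)\rangle\le\epsilon\|\A(H)\|_2$ and $\|H_{[k]}\|_*\le\sqrt k\,\|H_{[k]}\|_F$.
\end{proof}

\section{Recovery guarantee for the RNNM model when $t>1$}\label{S3}

Here is the main theorem of \cite{WZW}, with its original constants.

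\begin{theorem}[{\cite[Theorem 3.1]{WZW}}]\label{T1}
Let $t>1$, suppose that $\delta=\delta_{tk}$ satisfies \eqref{cond}, and set
\begin{equation}\label{betas}
\beta_1=\frac{2}{(1-\delta)\sqrt{1+\delta}},\qquad\beta_2=\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}} .
\end{equation}
Let $X$ be any matrix, let $\bm b=\A(X)+\bm n$ with $\|\bm n\|_2\le\epsilon$, and let $\lambda>0$. Then every minimizer $X^\sharp$ of \eqref{RNNM} satisfies
\begin{align}
\|\A(X^\sharp-X)\|_2&\le C_1\|X-X_{[k]}\|_*+C_2,\label{R1}\\
\|X^\sharp-X\|_F&\le C_3\|X-X_{[k]}\|_*+C_4,\label{R2}
\end{align}
where, with $B=\sqrt k\,\beta_1\lambda$ and $L=B+\epsilon$,
\begin{align*}
C_1&=\frac{2\lambda}{L}, & C_3&=\frac{2(3+3\beta_2+\beta_2^2)B+2(1+4\beta_2+2\beta_2^2)\epsilon}{\sqrt k\,(1-\beta_2)L},\\
C_2&=2L, & C_4&=\frac{(5+2\beta_2)B+(1+4\beta_2+2\beta_2^2)\epsilon}{\sqrt k\,(1-\beta_2)\lambda}\,L .
\end{align*}
\end{theorem}

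\begin{remark}\label{general}
In place of \eqref{R2} we prove
\begin{equation}\label{better}
\|X^\sharp-X\|_F\le\frac{3B+(1+2\beta_2)\epsilon}{\sqrt k\,(1-\beta_2)L}\left(\|X-X_{[k]}\|_*+\frac{L^2}{\lambda}\right).
\end{equation}
This implies \eqref{R2}, as one sees by comparing the coefficients of $B$ and of $\epsilon$ in the numerators. After its first sentence, the proof uses nothing about $\A$ except \eqref{RNSP}. So \eqref{R1}--\eqref{better} hold for any pair of RNSP coefficients. In particular, $\beta_1$ may be lowered to $(1-\delta)^{-1/2}$.
\end{remark}

\begin{remark}
To bound the Frobenius error, \cite{WZW} cuts the tail into blocks of length $k$ and applies the RNSP several more times. Below, one completed square controls both $\A(H)$ and the tail, and the standard bound $\|\bm v\|_2^2\le\|\bm v\|_\infty\|\bm v\|_1$ replaces the blocks.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
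Since $(1-\delta)^{-1/2}\le\beta_1$, and $\beta_2<1$ by \eqref{cond}, Lemma \ref{L1} gives the RNSP \eqref{RNSP}. Write
\[
H=X^\sharp-X,\qquad p=\|\A(H)\|_2,\qquad\tau=\tau_k(H),\qquad e=\tau_k(X),\qquad R=e+L^2/\lambda .
\]
Inserting \eqref{RNSP} into Lemma \ref{L2} and completing the square, we get
\[
(p-L)^2+2\lambda(1-\beta_2)\tau\le L^2+4\lambda e .
\]
Both terms on the left are nonnegative. The right side is at most $(L+2\lambda e/L)^2$, and also at most $4\lambda R$. Hence
\begin{equation}\label{two}
p\le2L+\frac{2\lambda e}{L}=\frac{2\lambda R}{L},\qquad\tau\le\frac{2R}{1-\beta_2}.
\end{equation}
The first bound is \eqref{R1}. Each singular value in the tail is at most $\|H_{[k]}\|_F/\sqrt k$, so
\[
\|H\|_F^2\le\|H_{[k]}\|_F^2+\frac{\|H_{[k]}\|_F}{\sqrt k}\,\tau\le\Bigl(\|H_{[k]}\|_F+\frac{\tau}{2\sqrt k}\Bigr)^2 .
\]
By \eqref{RNSP} and \eqref{two},
\[
\|H\|_F\le\beta_1p+\frac{1+2\beta_2}{2\sqrt k}\,\tau
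\le\left(\frac{2B}{L}+\frac{1+2\beta_2}{1-\beta_2}\right)\frac{R}{\sqrt k}
=\frac{3B+(1+2\beta_2)\epsilon}{\sqrt k\,(1-\beta_2)L}\,R .
\]
This is \eqref{better}, and \eqref{R2} follows.
\end{proof}

\section{RNSP coefficients and recovery guarantee when $0<t\le1$}\label{S4}

The low orders need no second null space argument. It is enough to compare RICs of different orders. The comparison below goes back to Cai and Zhang \cite[Lemma 4.1]{CZ13a} and is also one of the inputs of \cite{WZW}. We prove it by a variant of an averaging identity from \cite{ZL}.

\begin{lemma}\label{L3}
For integers $2\le s\le N$, we have $\delta_N\le(2N/s-1)\,\delta_s$.
\end{lemma}

\begin{proof}
Consider the quadratic form $q(Z)=\|\A(Z)\|_2^2-\|Z\|_F^2$. Let $Z$ have rank at most $N$ and $\|Z\|_F=1$, and let $Z_1,\dots,Z_N$ be the first $N$ terms of its SVD. Put $\rho=s/N$, and let $Z_S=\sum_{i\in S}Z_i$ for a uniformly random $s$-element subset $S$ of $\{1,\dots,N\}$. With $D=\sum_iq(Z_i)$ and $O=q(Z)-D$, expansion gives
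\[
\mathbb{E}\,q(Z_S)=\rho D+\rho\,\frac{s-1}{N-1}\,O,\qquad\sum_{i<j}q(Z_i-Z_j)=(N-1)D-O .
\]
Therefore
\[
\rho^2q(Z)=\mathbb{E}\,q(Z_S)-\frac{\rho(1-\rho)}{N-1}\sum_{i<j}q(Z_i-Z_j).
\]
All matrices on the right have rank at most $s$. Since $\mathbb{E}\|Z_S\|_F^2=\rho$ and $\sum_{i<j}\|Z_i-Z_j\|_F^2=N-1$, it follows that $\rho^2|q(Z)|\le\rho(2-\rho)\delta_s$.
\end{proof}

The two cases of \cite[Theorem 4.2]{WZW} can be stated together. Put
\[
\theta=\begin{cases}\dfrac1t\sqrt{\dfrac{2-t}{1-t}},&0<t\le2/3,\\[2ex] 2/t,&2/3<t\le1,\end{cases}
\qquad\qquad c=2-t+\frac2\theta .
\]
The quantities called $\psi(\theta_1)$ and $\varphi(\theta_2)$ there are then $(2-t)\theta(t-c\delta_{tk})$ and $\theta(t-c\delta_{tk})$, respectively. So the threshold and coefficients below are those of \cite{WZW}.

\begin{theorem}[{\cite[Theorems 4.2 and 4.4]{WZW}}]\label{T2}
Let $0<t\le1$ and $tk>1$, and suppose that $\delta=\delta_{tk}<t/(c+\theta)$. Then $\A$ has the RNSP with coefficients
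\[
\widehat\beta_1=\frac{\sqrt{t(1+\delta)}}{t-c\delta},\qquad\widehat\beta_2=\sqrt{\frac{\theta\delta}{t-c\delta}}<1 .
\]
Consequently \eqref{R1} and \eqref{R2} hold with $\widehat\beta_1,\widehat\beta_2$ in place of $\beta_1,\beta_2$.
\end{theorem}

\begin{remark}
The wording in \cite{WZW} admits two boundary cases that have to be excluded. If $\delta=t/(c+\theta)$, our proof still gives inequality \eqref{RNSP}, but $\widehat\beta_2=1$ and $C_3,C_4$ are undefined. If $tk\le1$, the statement is false, because $\delta_1$ cannot guarantee recovery (compare \cite{CZ13a,RYZ}). Indeed, let $\A(Z)$ list $Z_{11}-Z_{22}$, $Z_{12}+Z_{21}$ and all entries outside the leading $2\times2$ block. Then $\|\A(Z)\|_2^2=\|Z\|_F^2-2(Z_{11}Z_{22}-Z_{12}Z_{21})$, so $\delta_1=0$. Yet $\operatorname{diag}(1,0,0,\dots)$ and $\operatorname{diag}(0,-1,0,\dots)$ have the same measurements. Rescaling $\A$ gives examples with any small $\delta_1>0$.
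\end{remark}

\begin{remark}\label{gap}
The first paragraph of the proof below yields an RNSP, and hence robust recovery, under the weaker assumption $\delta_{tk}<t/(6-2t)$. As $t\to0$, this threshold has order $t$, whereas $t/(c+\theta)$ has order $t^2$. It remains below the sharp value $t/(4-t)$ of \cite{ZL,RYZ}. The rest of the proof only compares constants.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
We have $2\le\lceil tk\rceil\le k$, and $\lceil4k/3\rceil\le3k/2$ for every integer $k\ge2$. Lemma \ref{L3} therefore gives
\[
d:=\delta_{4k/3}\le(3-t)\,\delta/t .
\]
Whenever $d\le1/2$, Lemma \ref{L1} at order $4k/3$ gives inequality \eqref{RNSP} with coefficients $(1-d)^{-1/2}$ and $\sqrt3\,d/\sqrt{1-d^2}\le2d$.

It remains to show that $2d\le\widehat\beta_2<1$ and $(1-d)^{-1/2}\le\widehat\beta_1$. In both ranges of $t$ we have $4-2t\le\theta\le2/t$; the lower bound follows from $t(2-t)\le1$ and $4t(1-t)\le1$. Hence
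\[
2\le c\le3-t\le4-2t\le\theta .
\]
Put $x=(c+\theta)\delta/t<1$. Since $c+\theta\ge6-2t$, we have $2d\le x$. Since $c\le\theta$,
\[
1>\widehat\beta_2^{\,2}=\frac{\theta x}{\theta+c(1-x)}\ge\frac{x}{2-x}\ge x^2\ge(2d)^2 .
\]
Finally, $y=\delta/t$ is at most $1/4$. Using $\sqrt{t(1+\delta)}\ge t$ and $c\ge2$, we get
\[
\widehat\beta_1^{\,-2}\le(1-2y)^2\le1-3y\le1-d .
\]
This proves the RNSP, and the error bounds follow by Remark \ref{general}.
\end{proof}

\section{Conclusion and future work}\label{S5}

The recovery guarantees of \cite{WZW}, in both ranges of $t$, follow from the single inequality \eqref{disc}. It also explains the threshold \eqref{cond}: the factor $\delta/\sqrt{1-\delta^2}$ is the slope of a tangent from the origin to the disc of radius $\delta$ about $(1,0)$, and \eqref{cond} asks that this slope be less than $\sqrt{t-1}$. It would be interesting to find an equally short argument for the sharp threshold $t/(4-t)$ when $t<4/3$; see Remark \ref{gap}.

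\end{document}
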